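# A short proof of bootstrap validity for likelihood-based prediction of discrete-valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faymonville, Jentsch and Paparoditis base their confidence intervals for predictive probabilities on a bootstrap central limit theorem for the maximum likelihood estimator in a possibly misspecified Markov model. We give a short proof for both of their resampling schemes. The main step is one summation by parts along the observed path, which replaces all mixing estimates for the bootstrap chain. The printed statement needs corrections. For the non-parametric scheme, the limiting covariance is a sandwich matrix, and the second moment of the score must be strengthened by a logarithm. A counterexample shows that no smaller power of the logarithm suffices. For the parametric scheme, regularity must also be required under the fitted model. The original conditions on the moments of the observations and on the largest bootstrap score are not needed.

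## 1. Introduction

Markov models such as INAR(1) and INARCH(1) are standard tools for forecasting counts. A prediction set for a discrete variable rarely attains a prescribed coverage. Faymonville, Jentsch and Paparoditis (2025), henceforth FJP, therefore fix a set $S$ and report a confidence interval for the probability that the next observation lies in $S$. Their model is fitted by conditional maximum likelihood and may be wrong. The intervals rest on their Theorem 3.2, which asserts asymptotic normality of the bootstrap estimator. It covers pseudo series drawn from the fitted model and pseudo series drawn from the empirical transition matrix.

The second scheme is the difficult one, because rarely visited states have badly estimated rows. For finite state spaces, see Kulperger and Prakasa Rao (1989) and Su et al. (2026). For countable spaces, Athreya and Fuh (1992) treat transition probabilities by means of double arrays of chains. FJP argue that the maximal correlation of the bootstrap chain converges, and then apply a limit theorem of Peligrad (2012). The closest other work we know is Bouzebda and Trevezas (2026). Using a covariance identity obtained by deleting loops from paths, they find the sharp return-time moment for bootstrapping means of bounded functions. Scores, however, are usually unbounded.

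FJP give the inverse expected Hessian as the limiting covariance. This cannot be proved as it stands.

**Example 1.1.** Let a chain on $\{0,1\}$ keep its state with probability $3/4$, and fit independent Bernoulli variables with log-odds $\theta$. The best fit is $\theta_0=0$, where the Hessian is $-1/4$. The score $X_t-1/2$ has autocorrelations $2^{-|k|}$ and long-run variance $3/4$. By Theorem 3.1 below, the estimator and its non-parametric bootstrap version have limiting variance $12$, not $4$.

We prove the theorem with the sandwich covariance familiar from White (1982) and Greenwood and Wefelmeyer (1997). Following Gordin (1969), we add a telescoping term to the score to obtain a martingale difference. In the bootstrap world a second telescoping term is needed. Lemma A.1 bounds it by averages along the observed path, and these vanish by the ergodic theorem.

The lemma combines the usual Dirichlet form identity with a path argument in the spirit of Diaconis and Stroock (1991). Ollivier (2018) uses the same norm for errors of value functions. Our device of closing the observed path is a variant of fitting on complete cycles, as in Bouzebda and Trevezas (2026). The consistency argument is that of Wald (1949), and the use of contiguity for the parametric bootstrap follows Beran (1997).

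Section 2 states a bootstrap limit theorem for sums, and Section 3 treats maximum likelihood. Section 4 discusses starting values and the need for the corrections, and Section 5 concludes. The proofs are in the Appendix.

## 2. Bootstrap for Discrete-Valued Time Series

### 2.1. Setting

Let $\mathcal X$ be countable. We observe $X_1,\dots,X_n$ from the following process.

**Assumption 1** (Data generating process). $(X_t,t\in\mathbb Z)$ is a stationary, aperiodic, geometrically ergodic Markov chain in $\mathcal X$ that is irreducible on its range.

Write $Z_t=(X_{t-1},X_t)$. Let $\pi$ and $Q$ be the laws of $X_t$ and $Z_t$, and let $\rho_1$ be the maximal correlation between $X_0$ and $X_1$. The integral of $f$ under $\mu$ is denoted by $\mu f$.

Stars mark bootstrap quantities. Weak convergence *in probability* means that the bounded Lipschitz distance between the conditional law given the data and the limit tends to zero in probability. The symbols $o_P$ and $O_P$ refer to the joint law of data and bootstrap.

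FJP's theorem does not specify the starting value $X_1^*$. We allow any data-dependent choice that is *tight*, meaning that it lies in a fixed finite set with probability arbitrarily close to one.

### 2.2. Non-parametric Bootstrap for Sums

The non-parametric scheme starts in the range of $X_0$ and moves according to
$$
\widehat P(x,y)=\frac{\#\{2\le t\le n: Z_t=(x,y)\}}{N(x)},\qquad N(x)=\#\{1\le t<n:X_t=x\}.
$$
Any convention may be used for empty rows, since the probability of meeting one tends to zero.

**Proposition 2.1** (Bootstrap limit theorems for sums). *Suppose Assumption 1 holds and the pseudo series is generated from $\widehat P$.*

*(i) If $Q|f|<\infty$, then $n^{-1}\sum_{t=2}^n f(Z_t^*)=Qf+o_P(1)$.*

*(ii) Let $g:\mathcal X^2\to\mathbb R^d$ satisfy $Qg=0$ and*
$$
Q\|g\|^{2+\eta}<\infty\ \text{ for some }\eta>0,\qquad\text{or}\qquad \rho_1<1\ \text{ and }\ Q\big[\|g\|^2\log(e+\|g\|)\big]<\infty. \tag{2.1}
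$$
*Put $\Delta_n=n^{-1/2}\sum_{t=2}^ng(Z_t)$ and $\Delta_n^*=n^{-1/2}\sum_{t=2}^ng(Z_t^*)$. Then $\Sigma=\lim\operatorname{Var}\Delta_n$ exists, $\Delta_n\overset d\to\mathcal N(0,\Sigma)$, and*
$$
\Delta_n^*-\Delta_n\overset d\to\mathcal N(0,\Sigma)\quad\text{in probability.}
$$

**Remark 2.2.** For bounded $g$, the proof uses only a third moment of the return times. In that case the exponent $5/2$ of Bouzebda and Trevezas (2026) is better. Under Assumption 1 all these moments are finite.

## 3. Parametric Prediction Using Maximum Likelihood

### 3.1. Conditional Maximum Likelihood Estimators

**Assumption 2** (Parametric family). The set $\Theta\subset\mathbb R^d$ is compact. The transition matrices $p_\theta$, $\theta\in\Theta$, on $\mathcal X$ are irreducible, positive recurrent and distinct, and their entries are continuous in $\theta$.

Let $Q_\theta$ be the stationary law of one transition under $p_\theta$, and put $\ell_\theta=\log p_\theta\le0$. Dots denote derivatives in $\theta$. Let $\widehat\theta$ and $\widehat\theta^*$ maximize $\sum_{t=2}^n\ell_\theta(Z_t)$ and $\sum_{t=2}^n\ell_\theta(Z_t^*)$, respectively.

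**Assumption 3** (Best fitting parameter).

(i) The map $\theta\mapsto Q\ell_\theta$ has a unique maximizer $\theta_0$, and $\Theta$ contains a closed ball $U$ centred at $\theta_0$.

(ii) $QF<\infty$, where
$$
g=\dot\ell_{\theta_0},\qquad F=1+|\ell_{\theta_0}|+\|g\|^2+\sup_{\theta\in U}\|\ddot\ell_\theta\|.
$$
Here $F(z)=\infty$ unless $\ell_\theta(z)$ is finite and twice continuously differentiable on $U$.

(iii) The matrix $J=-Q\ddot\ell_{\theta_0}$ is positive definite.

Dominated differentiation at the maximum gives $Qg=0$. The next assumption concerns only the parametric scheme.

**Assumption 4** (Fitted model).

(i) $Q_{\theta_0}F<\infty$, and $I=-Q_{\theta_0}\ddot\ell_{\theta_0}$ is positive definite. The usual likelihood identities hold: $\sum_yp_\theta(x,y)\dot\ell_\theta(x,y)=0$ for $\theta\in U$, and $Q_{\theta_0}(gg^\top)=I$.

(ii) At least one of the following holds:

- (a) $\sqrt n(\widehat\theta-\theta_0)=O_P(1)$;
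- (b) as $\theta\to\theta_0$, both $\sum_zF(z)|Q_\theta(z)-Q_{\theta_0}(z)|$ and $Q_\theta\|\dot\ell_\theta-g\|^2$ tend to zero.

**Theorem 3.1** (Bootstrap asymptotic normality). *Suppose Assumptions 1–3 hold.*

*(i) Let the pseudo series be generated from $p_{\widehat\theta}$. Under Assumption 4,*
$$
\sqrt n(\widehat\theta^*-\widehat\theta)\overset d\to\mathcal N(0,I^{-1})\quad\text{in probability.}
$$
*Assumption 4(ii) is automatic if $Q=Q_{\theta_0}$, if $\rho_1<1$, or if the score $g$ satisfies (2.1).*

*(ii) Let the pseudo series be generated from $\widehat P$, and let $g$ satisfy (2.1). With $V=J^{-1}\Sigma J^{-1}$, we have $\sqrt n(\widehat\theta-\theta_0)\overset d\to\mathcal N(0,V)$ and*
$$
\sqrt n(\widehat\theta^*-\widehat\theta)\overset d\to\mathcal N(0,V)\quad\text{in probability.}
$$

**Remark 3.2** (Comparison with Theorem 3.2 of FJP).

(i) Assumptions 1–3 correspond to their Assumptions 1, 2(i) and 4, with the sign of the Hessian corrected. They state a Lipschitz condition for $\ddot p_\theta$ but use it for sample averages of $\ddot\ell_\theta$. We read it accordingly, as a condition on $\ddot\ell_\theta$ with an integrable constant. It then implies our bound on the Hessian.

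(ii) For the non-parametric scheme, FJP also assume $\rho_1<1$, a moment of $X_0$ of order above $12$, and a bound on the largest bootstrap score. We drop the last two conditions. We add a logarithm, which Proposition 4.1 shows to be unavoidable. If the score has $2+\eta$ moments, the condition $\rho_1<1$ is dropped as well. For a correct model satisfying the likelihood identities, $V$ reduces to their $J^{-1}$.

(iii) Assumption 4 is not in their list. Its first part is used in their proof, and Example 4.2 shows that it does not follow from the listed hypotheses. Condition (a) is part of their Assumption 2(ii), and (b) makes precise the continuity of $Q_\theta$ that their proof invokes. We do not show that one of (a) and (b) is necessary. The requirement restricts only the case in which, simultaneously, the model is wrong, $\rho_1=1$, and the score has no moment of order above two.

### 3.2. Confidence Intervals and Count Models

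Fix $x$ and $S$, and suppose that $P_{S,x}(\theta)=\sum_{y\in S}p_\theta(x,y)$ is differentiable at $\theta_0$ with gradient $\gamma$. In the setting of Theorem 3.1(ii), the delta method gives the same limit $\mathcal N(0,\gamma^\top V\gamma)$ for
$$
\sqrt n\big(P_{S,x}(\widehat\theta)-P_{S,x}(\theta_0)\big)\qquad\text{and}\qquad\sqrt n\big(P_{S,x}(\widehat\theta^*)-P_{S,x}(\widehat\theta)\big).
$$
If this variance is positive, the bootstrap interval of FJP for $P_{S,x}(\theta_0)$ therefore attains its nominal level asymptotically. The change of covariance does not affect their algorithm.

For the Poisson INAR(1) and INARCH(1) models at an interior parameter, $\|g(x,y)\|\le C(1+x+y)$. Hence (2.1) holds whenever $X_0$ has a moment of order above two.

## 4. Practical Issues and Limitations

### 4.1. Starting Values

A fixed state, $X_1$, $X_n$ and a uniformly chosen observation are all tight. So is a stationary start of the fitted model, provided $Q_\theta\to Q_{\theta_0}$ pointwise as $\theta\to\theta_0$, which FJP also use.

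The stationary law $\widehat\pi$ of $\widehat P$ is covered too. Indeed, $N\widehat P\le N$ away from the state $X_n$. Iterating shows that $N/N(X_n)$ dominates the expected occupation measure of an excursion from $X_n$, and hence dominates $\widehat\pi$. Tightness follows because $n/N(X_n)=O_P(1)$.

### 4.2. Necessity of the Corrections

**Proposition 4.1** (Failure without the logarithm). *There are a reversible chain on $\mathbb N_0$ and a one-parameter exponential family satisfying Assumptions 1–3 such that, under the non-parametric scheme,*

- *$\rho_1<1$, and $X_0$ has moments of all orders;*
- *$Q[g^2\log^s(e+|g|)]<\infty$ for every $s<1$;*
- *$\max_t|\dot\ell_{\widehat\theta}(Z_t^*)|=o_P(\sqrt n)$;*
- *$\sqrt n(\widehat\theta^*-\widehat\theta)$ is not bounded in probability.*

Thus the hypotheses of FJP's part (ii), with the sign corrected, do not yield a normal limit with any covariance.

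**Example 4.2.** Let the data be independent with law $(\frac15,\frac25,\frac25)$. Fit independent variables with law $(\frac13+\theta^2,\frac13+\theta^3,\frac13-\theta^2-\theta^3)$, where $|\theta|\le\frac14$. The inequality $\log(1+u)\le u$ gives $Q(\ell_\theta-\ell_0)\le-\frac35\theta^2$. Assumptions 1–3 hold with $\theta_0=0$ and $J=6/5$, but $I=0$. Part (i) therefore needs conditions under the fitted model.

## 5. Conclusions

No mixing estimate for the empirical chain is needed to justify the Markov bootstrap. The martingale part of the score under that chain is close to the true martingale part, and the distance is controlled by averages along the observed path. With this fact, both resampling schemes reduce to the martingale central limit theorem and standard likelihood expansions.

## References

Athreya, K. B. and Fuh, C. D. (1992). Bootstrapping Markov chains: countable case. *J. Statist. Plann. Inference* 33, 311–331.

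Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* 49, 1–24.

Bouzebda, S. and Trevezas, S. (2026). Transition counts, stationary responses and the bootstrap for countable Markov chains. arXiv:2612.42987.

Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1, 36–61.

Faymonville, M., Jentsch, C. and Paparoditis, E. (2025). Predictive inference for discrete-valued time series. arXiv:2507.16035.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1174–1176.

Greenwood, P. E. and Wefelmeyer, W. (1997). Maximum likelihood estimator and Kullback–Leibler information in misspecified Markov chain models. *Theory Probab. Appl.* 42.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Kulperger, R. J. and Prakasa Rao, B. L. S. (1989). Bootstrapping a finite state Markov chain. *Sankhyā A* 51, 178–191.

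Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

Peligrad, M. (2012). Central limit theorem for triangular arrays of non-homogeneous Markov chains. *Probab. Theory Related Fields* 154, 409–428.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2, 13–25.

Su, Z., Banerjee, I. and Klabjan, D. (2026). Model-based bootstrap of controlled Markov chains. arXiv:2605.12410.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.

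White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1–25.

## Appendix A. Auxiliary Results and Proofs

Besides the ergodic theorem and Scheffé's lemma, the proof of Theorem 3.1 uses three textbook results.

- **Kendall's theorem** (Meyn and Tweedie 2009, Chapter 15). An irreducible aperiodic countable chain is geometrically ergodic if and only if the return time to one, and then every, state has an exponential moment.
- **Martingale CLT** (Hall and Heyde 1980, Theorem 3.2, with constant limit). If martingale differences $\xi_{nt}$ satisfy $E\max_t\xi_{nt}^2\to0$ and $\sum_t\xi_{nt}^2\overset P\to\sigma^2$, then $\sum_t\xi_{nt}\overset d\to\mathcal N(0,\sigma^2)$.
- **Le Cam's third lemma** (van der Vaart 1998, Example 6.7). Suppose that, under $\mathbb P_n$, the pair $(T_n,\log d\mathbb P_n'/d\mathbb P_n)$ converges weakly to a Gaussian vector $(T,\Lambda)$ with $E\Lambda=-\frac12\operatorname{Var}\Lambda$. Then $T_n\overset d\to T+\operatorname{Cov}(T,\Lambda)$ under $\mathbb P_n'$.

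The bootstrap law is a mixture over starting states. By tightness, it suffices to treat a fixed start $X_1^*=x$.

A *pair law* is a probability $\mu$ on $\mathcal X^2$ with equal marginals. It defines a stationary chain with transition probabilities $\mu(x,y)/\mu(x,\mathcal X)$. Call $m$ *$\mu$-centred* if $\sum_y\mu(x,y)m(x,y)=0$ for every $x$. The values of such a function along the chain are martingale differences. For a function $u$ on $\mathcal X$, write $Du(x,y)=u(y)-u(x)$.

**Lemma A.1** (Summation by parts along a closed path). *Let $x_0,\dots,x_L$ be a path with $x_0=x_L=a$, and let $\mu$ be the empirical law of its transitions $z_t=(x_{t-1},x_t)$. Let $\mu f=0$. Denote by $w_t$ the sum of $f$ along the path from time $t$ until it reaches $a$, so that $w_t=0$ if $x_t=a$. Let $\bar w(z)$ be the average of $w_t$ over the times with $z_t=z$. Then there is a function $u$ with $u(a)=0$ such that $f+Du$ is $\mu$-centred and*
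$$
\mu\|Du\|^2\le4\,\mu\|\bar w\|^2 .
$$

**Proof.** We argue coordinatewise. Since the path is closed, $\mu$ is a pair law with a finite irreducible transition matrix $P$. The range of $\mathrm{Id}-P$ consists of the functions with stationary mean zero. We can therefore solve $(\mathrm{Id}-P)u(x)=\sum_yP(x,y)f(x,y)$ with $u(a)=0$, which says that $f+Du$ is $\mu$-centred.

With $u_t=u(x_t)$ and sums over $1\le t\le L$,
$$
\begin{aligned}
\tfrac12\sum(u_t-u_{t-1})^2&=-\sum u_{t-1}(u_t-u_{t-1})=\sum u_{t-1}f(z_t)\\
&=\sum u_{t-1}(w_{t-1}-w_t)=\sum(u_t-u_{t-1})w_t .
\end{aligned}
$$
The first and last equalities use $u_0=u_L=0$, and the second uses centring. The third holds because $f(z_t)=w_{t-1}-w_t$ unless $x_{t-1}=a$, in which case $u_{t-1}=0$. Thus $\frac12\mu[(Du)^2]=\mu[Du\cdot\bar w]$, and the Cauchy–Schwarz inequality gives the bound. $\square$

**Lemma A.2** (Limit theorems along converging chains). *Let pair laws $\mu_n$ converge pointwise to a pair law $\mu$ whose chain is irreducible. Let $X_1^*,\dots,X_n^*$ follow the transitions of $\mu_n$ from a state $x$ with $\mu(x,\mathcal X)>0$. Call $f$ admissible if $\mu_n|f|\to\mu|f|<\infty$.*

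*(i) The sequence $X_n^*$ is tight, and $n^{-1}\sum_tf(Z_t^*)\to\mu f$ in $L^1$ for admissible $f$.*

*(ii) If $m_n$ is $\mu_n$-centred, $\|m\|^2$ is admissible and $\mu_n\|m_n-m\|^2\to0$, then*
$$
n^{-1/2}\sum_tm_n(Z_t^*)\overset d\to\mathcal N\big(0,\mu(mm^\top)\big).
$$

**Proof.** By Scheffé's lemma, an admissible $f$ satisfies $\sum_z|f(z)||\mu_n(z)-\mu(z)|\to0$. Hence every function dominated by $|f|$ is admissible. Expectations of non-negative variables from the start $x$ are at most $1/\mu_n(x,\mathcal X)=O(1)$ times their stationary values. This gives tightness of $X_n^*$ and lets us make the following $L^1$ estimates under stationarity.

(i) By truncation we may assume that $f$ is bounded. Cutting the sum into blocks of length $k$ bounds the $L^1$ error by
$$
E_{\mu_n}\Big|k^{-1}\sum_{t=2}^{k+1}f(Z_t^*)-\mu f\Big|+O(k/n).
$$
The law of a block converges pointwise, so this bound tends to the same expectation under $\mu$. That expectation vanishes as $k\to\infty$ by the ergodic theorem.

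(ii) By the Cramér–Wold device we may take $m$ real. Since $\mu_n|m_n^2-m^2|\to0$, part (i) gives $n^{-1}\sum_t m_n^2(Z_t^*)\to\mu(m^2)$ in $L^1$. For every $c>0$,
$$
n^{-1}E\max_tm_n^2(Z_t^*)\le c/n+\mu_n(m_n^2-c)_+\longrightarrow\mu(m^2-c)_+ .
$$
Let $c\to\infty$ and apply the martingale CLT. $\square$

**Proof of Proposition 2.1.** Fix a state $a$ with $\pi(a)>0$, and put $\tau_t=\min\{k\ge0:X_{t+k}=a\}$.

*Step 1: closing the path.* Extend the sample backwards to the last visit to $a$ at a time $t\le1$, and forwards to time $n+\tau_n$. Let $Q_n$ be the pair law of this closed path and $P_n$ its transition matrix. We show that $P_n$ may replace $\widehat P$.

By stationarity, the laws of the two added pieces do not depend on $n$. Up to an event of arbitrarily small probability, they therefore consist of boundedly many transitions from a fixed finite set, each of which occurs at least $cn$ times in the sample for large $n$. Then every transition count, and hence every row sum, grows by a factor of at most $1+C/n$. So $\widehat P$ and $P_n$ have the same support, and $|\widehat P/P_n-1|\le C/n$ on it.

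Under $P_n$, the likelihood ratio of the two pseudo series thus has mean one and second moment at most $(1+C^2/n^2)^n\to1$. Their total variation distance tends to zero in probability, and from now on we resample from $P_n$.

The ergodic theorem applies to averages over the closed path. Almost surely, $Q_n\to Q$ pointwise and any given $Q$-integrable function is admissible. Lemma A.2(i) now proves assertion (i).

*Step 2: the martingale for the data.* Put $R_t=\sum_{k=1}^{\tau_t}g(Z_{t+k})$. We first check that $R_0\in L^2$. If $T$ is the return time to $a$, then $P(\tau_0=k)=\pi(a)P_a(T>k)$. By Kendall's theorem, $\tau_0b^{\tau_0}\in L^2$ for some $b>1$. Now
$$
\|R_0\|\le\tau_0b^{\tau_0}+\sum_{k\ge1}B_k,\qquad B_k=\|g(Z_k)\|\,\mathbf 1\{\|g(Z_k)\|>b^k\}.
$$
In the first case of (2.1), $EB_k^2\le b^{-\eta k}Q\|g\|^{2+\eta}$, and Minkowski's inequality gives $\sum B_k\in L^2$. In the second case,
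$$
\sum_kEB_k\le\sum_kEB_k^2\le Q\big[\|g\|^2\log(e+\|g\|)\big]/\log b<\infty .
$$
Since $|\operatorname{Corr}(B_j,B_k)|\le\rho_1^{k-j-1}$ for $j<k$, the partial sums have bounded variances, and again $\sum B_k\in L^2$.

Define $h(x)=E(R_0\mid X_0=x)$ and $m=g+Dh$. Both are square integrable, and $h(a)=0$. If $X_0\neq a$, then $R_0=g(Z_1)+R_1$, so $E(m(Z_1)\mid X_0=x)=0$ for $x\ne a$. Since $Qm=Qg=0$, this also holds at $a$. Thus $m$ is $Q$-centred. As
$$
\sqrt n\,\Delta_n=\sum_{t=2}^nm(Z_t)+h(X_1)-h(X_n),
$$
we get $\Sigma=Q(mm^\top)$. Lemma A.2(ii), applied with $\mu_n=Q$ conditionally on $X_1$, gives $\Delta_n\overset d\to\mathcal N(0,\Sigma)$.

*Step 3: the martingale for the bootstrap.* Let $c_n=Q_ng=Q_nm$, which tends to zero almost surely. Apply Lemma A.1 to the closed path with $f=m-c_n$, and call the resulting function $u_n$. Here
$$
w_t=W_t-c_n\tau_t,\qquad W_t=R_t-h(X_t).
$$
The sequence $W_t$ is stationary and square integrable, and $E(W_t\mid Z_t)=0$ by the Markov property. The ergodic theorem gives $\bar w(z)\to0$ almost surely whenever $Q(z)>0$.

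Let $K$ be a finite set of such transitions. Using this convergence on $K$, and Jensen's inequality and the ergodic theorem off $K$, we obtain
$$
\limsup_nQ_n\|\bar w\|^2\le E\big[\|W_0\|^2\mathbf 1\{Z_0\notin K\}\big]\quad\text{almost surely.}
$$
The term $c_n\tau_t$ does not contribute because $E\tau_0^2<\infty$. Letting $K$ increase, we conclude from Lemma A.1 that $Q_n\|Du_n\|^2\to0$ almost surely.

Hence the $Q_n$-centred functions $m_n=m-c_n+Du_n$ satisfy $Q_n\|m_n-m\|^2\to0$. By Lemma A.2(ii), for almost every realization of $(X_t)$,
$$
n^{-1/2}\sum_{t=2}^nm_n(Z_t^*)\overset d\to\mathcal N(0,\Sigma).
$$

*Step 4: boundary terms.* Since $m_n=g-c_n+D(h+u_n)$,
$$
\sqrt n(\Delta_n^*-\Delta_n)=\sum_{t=2}^nm_n(Z_t^*)+(h+u_n)(X_1^*)-(h+u_n)(X_n^*)-\sum_{t=2}^n\big(g(Z_t)-c_n\big).
$$
By Step 3, $Du_n(z)\to0$ whenever $Q(z)>0$. Irreducibility and $u_n(a)=0$ give $u_n\to0$ pointwise. As $X_n^*$ is tight, the two middle terms are $o_P(\sqrt n)$. Finally, $g-c_n$ sums to zero over the closed path. The last sum is therefore minus the sum over the added pieces, which is $O_P(1)$. $\square$

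**Lemma A.3** (Linearization). *Suppose Assumption 2 holds, and Assumption 3 holds for a law $\mu$ in place of $Q$. Put $J_\mu=-\mu\ddot\ell_{\theta_0}$. Let $\zeta_2,\dots,\zeta_n$ be a triangular array of transitions such that $n^{-1}\sum_t f(\zeta_t)\overset P\to\mu f$ whenever $|f|\le F$. Then any maximizer $\widetilde\theta$ of $\sum_t\ell_\theta(\zeta_t)$ tends to $\theta_0$ in probability. If $\theta_n\to\theta_0$ and $\Gamma_n=n^{-1/2}\sum_t\dot\ell_{\theta_n}(\zeta_t)=O_P(1)$, then*
$$
\sqrt n(\widetilde\theta-\theta_n)=J_\mu^{-1}\Gamma_n+o_P(1).
$$

**Proof.** Fix $\theta\ne\theta_0$. The bounded functions $f_k=\max\{-k,\sup_{\|\vartheta-\theta\|<1/k}\ell_\vartheta\}$ decrease to $\ell_\theta$, so $\mu f_k<\mu\ell_{\theta_0}$ for some $k$. With probability tending to one, the corresponding ball then contains no maximizer. Finitely many such balls cover the complement in $\Theta$ of any open neighbourhood of $\theta_0$, which proves consistency.

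The function $\sup_{\|\theta-\theta_0\|\le r}\|\ddot\ell_\theta-\ddot\ell_{\theta_0}\|$ is at most $2F$ for small $r$, and its $\mu$-integral tends to zero with $r$. Hence
$$
\sup_{\|\theta-\theta_0\|\le r_n}\Big\|n^{-1}\sum_t\ddot\ell_\theta(\zeta_t)+J_\mu\Big\|\overset P\to0\qquad\text{whenever }r_n\overset P\to0. \tag{A.1}
$$
With probability tending to one, $\widetilde\theta$ solves the score equation. Integrating the Hessian from $\theta_n$ to $\widetilde\theta$ gives $\Gamma_n=(J_\mu+o_P(1))\sqrt n(\widetilde\theta-\theta_n)$. $\square$

**Proof of Theorem 3.1.** By the ergodic theorem, Lemma A.3 applies to the data with $\mu=Q$. In particular, $\widehat\theta\overset P\to\theta_0$.

*Part (ii).* By Proposition 2.1, the lemma also applies to the pseudo series under the joint law, and both $\Delta_n$ and $\Delta_n^*$ are $O_P(1)$. Taking $\theta_n=\theta_0$ in both expansions and subtracting gives
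$$
\sqrt n(\widehat\theta-\theta_0)=J^{-1}\Delta_n+o_P(1),\qquad\sqrt n(\widehat\theta^*-\widehat\theta)=J^{-1}(\Delta_n^*-\Delta_n)+o_P(1).
$$
By Markov's inequality, an $o_P(1)$ term does not affect weak convergence in probability. Proposition 2.1(ii) now gives both claims.

*Part (i).* The law $Q_{\theta_0}$ satisfies Assumption 3, with uniqueness of the maximizer following from Jensen's inequality and Assumption 2. Let $e_n(\theta)$ be the bounded Lipschitz distance between $\mathcal N(0,I^{-1})$ and the law of $\sqrt n(\widehat\theta^*-\theta)$ for a series generated from $p_\theta$. We must show that $e_n(\widehat\theta)\overset P\to0$.

Under (b), let $\theta_n\to\theta_0$ be any deterministic sequence. Lemma A.2 applies with $\mu_n=Q_{\theta_n}$, $m_n=\dot\ell_{\theta_n}$ and $m=g$, and $F$ is admissible. So $\Gamma_n\overset d\to\mathcal N(0,I)$, and Lemma A.3 gives $e_n(\theta_n)\to0$. Consistency of $\widehat\theta$ completes this case.

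Under (a), let $\theta_n=\theta_0+s_n/\sqrt n$ with $s_n\to s$. For a series generated from $p_{\theta_0}$, the same two lemmas give $\Gamma_n=n^{-1/2}\sum_t g(Z_t^*)\overset d\to\mathcal N(0,I)$ and $\sqrt n(\widehat\theta^*-\theta_0)=I^{-1}\Gamma_n+o_P(1)$. By (A.1), the log-likelihood ratio of $\theta_n$ against $\theta_0$ is
$$
s^\top\Gamma_n-\tfrac12s^\top Is+o_P(1).
$$
Le Cam's third lemma yields $\sqrt n(\widehat\theta^*-\theta_0)\overset d\to\mathcal N(s,I^{-1})$ under $p_{\theta_n}$, that is, $e_n(\theta_n)\to0$. Hence $e_n(\theta_0+s/\sqrt n)\to0$ uniformly for bounded $s$, and (a) gives the claim.

Finally, in each of the three cases listed in part (i), $\operatorname{Var}\Delta_n$ is bounded. This follows from orthogonality of the scores, from summability of their correlations, and from Proposition 2.1, respectively. Lemma A.3 then gives (a). $\square$

The remaining argument concerns only the counterexample.

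**Proof of Proposition 4.1.** For $j\ge1$ put
$$
k_j=2^j,\qquad \varepsilon_j=2^{-jk_j},\qquad M_j=2^{11k_j},\qquad n_j=2^{5k_j}/\varepsilon_j,\qquad v_j=\big(j2^{k_j}/(k_j\varepsilon_j)\big)^{1/2}.
$$

*The chain.* Attach $M_j$ infinite rays of type $j$ to a root $a$, and let $(j,i,r)$ be the point at depth $r\ge1$ on the $i$th of them. From $a$, the chain moves to each $(j,i,1)$ with probability $\varepsilon_j/M_j$. It stays at $a$ with the remaining probability, which exceeds $1/2$. On a ray it moves outwards with probability $1/3$ and inwards with probability $2/3$.

The chain is reversible because it moves on a tree, and it is geometrically ergodic by Kendall's theorem. These two properties imply $\rho_1<1$ (Roberts and Rosenthal 1997, Theorem 2.1). The states of type $j$ and depth $r$ have total mass $3\pi(a)\varepsilon_j2^{-r}$. Label the root by $0$ and enumerate the other states in order of $j+i+r$. The label is then at most $(j+i+r)^3$, so $X_0$ has all moments.

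*The model.* Let $f=v_j$ at depth $k_j$ on rays of type $j$, and $f=0$ elsewhere. For $0\le s<1$,
$$
\pi\big[f^2\log^s(e+f)\big]\le C\sum_j(j/k_j)(jk_j)^s<\infty .
$$
Take $p_\theta(x,y)=\exp\{\theta f(y)-f(y)^2-y-\psi(\theta)\}$, where $\psi$ is the normalizing function. Since $\psi'$ increases from $0$ to $\infty$, there is a $\theta_0$ with $\psi'(\theta_0)=\pi f$. Assumptions 2 and 3 hold on $\Theta=[\theta_0-1,\theta_0+1]$, with $g(x,y)=f(y)-\pi f$.

The bootstrap visits only observed states, and $\pi(f^2)<\infty$ gives $\max_{t\le n}f(X_t)=o_P(\sqrt n)$. This proves the third property. An interior maximizer equates $\psi'$ with the sample mean of $f$. It therefore remains to show that
$$
n^{-1/2}\sum_{t=2}^n\big(f(X_t^*)-f(X_t)\big)\ne O_P(1). \tag{A.2}
$$
By Step 1 above, we may resample from $P_n$. We start at $a$, since another start only adds an initial segment that is bounded in probability. From now on $n=n_j$, $k=k_j$ and $j\to\infty$.

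*One excursion.* For an excursion $\omega$ into a ray, let $C_r$ count its steps from depth $r-1$ to depth $r$. These counts form a branching process with $C_1=1$ and offspring mean $1/2$. The gambler's ruin formula gives $P(C_r>0)=1/(2^r-1)$.

The chain fitted to $\omega$ alone is the walk with conductances $C_r$. Start it at depth one, and let $\nu$ count its visits to depth $k$ before it reaches $a$. If $C_k=0$, then $\nu=0$. Otherwise put $\mathcal R=\sum_{r\le k}1/C_r\le k$. By the resistance formulas for a path (Levin and Peres 2017, Chapter 9), $\nu>0$ with probability $1/\mathcal R$, and $\nu$ is then geometric with mean $(C_k+C_{k+1})\mathcal R$. Averaging over $\omega$,
$$
E\nu^2\ge E[C_k\mathcal R;\,C_k>0]=\sum_{r\le k}\frac{2^{r-k}}{2^r-1}\ge k2^{-k}.
$$
Also $E\nu^3=O(k^3)$, because $C_k+C_{k+1}$ is at most the length of $\omega$. Thus $\xi_\omega=E(\nu^2\mathbf 1\{\nu\le4^k\}\mid\omega)$ lies in $[0,2^{4k}]$ and has mean at least $k2^{-k-1}$ for large $j$. Set $\xi_\omega=0$ for excursions that are not of type $j$.

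*The bootstrap variance.* The closed path has $\kappa\le n$ excursions, and $\kappa/n\to\pi(a)$. Of these, $O_P(2^{5k})$ have type $j$. Since $M_j=2^{11k}$, with probability tending to one no ray of type $j$ is entered twice. On each visited ray of that type, $P_n$ is then the walk just described, and it enters the ray from $a$ with probability $1/\kappa$.

The first $\lfloor\pi(a)n/2\rfloor$ complete excursions after time $1$ are independent. The sum of $\xi_\omega$ over them has mean at least a constant times $n\varepsilon_jk2^{-k}=k2^{4k}$, and variance at most $2^{4k}$ times its mean. Let $Y$ be the sum of $f$ over a bootstrap excursion. Since $v_j4^k\le\sqrt n$, Chebyshev's inequality shows that, with probability tending to one,
$$
E^*\big[Y^2\mathbf 1\{Y\le\sqrt n\}\big]\ge\frac{v_j^2}{\kappa}\sum_\omega\xi_\omega\ge cj
$$
for a constant $c>0$.

*Conclusion.* Let $Y_1,Y_2,\dots$ be the successive bootstrap excursion sums. We have $P^*(Y=0)\ge P_n(a,a)\ge1/2$ eventually, and $1-\cos u\ge u^2/3$ for $|u|\le1$. So for $0<s\le1$, with probability tending to one,
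$$
1-\big|E^*e^{\mathrm isY/\sqrt n}\big|^2=E^*\Big[1-\cos\frac{s(Y_1-Y_2)}{\sqrt n}\Big]\ge\frac{cjs^2}{6n}.
$$
The conditional characteristic function of $n^{-1/2}(Y_1+\dots+Y_\kappa)$ therefore tends to zero in probability on $(0,1]$. No data-dependent centring can make this sequence bounded in probability.

Proposition 2.1, applied to $\mathbf 1\{y=a\}-\pi(a)$, shows that the pseudo series completes $\kappa+O_P(\sqrt n)$ excursions. The $Y_i$ are non-negative. Their conditional mean is $\kappa^{-1}$ times the sum of $f$ over the closed path, which is $O_P(1)$. Hence
$$
\sum_{t=2}^nf(X_t^*)=Y_1+\dots+Y_\kappa+O_P(\sqrt n),
$$
and (A.2) follows. $\square$
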